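# How much does distance-weighted path-aware optimization oscillate? A sharp silver-ratio exponent

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global optimization; Mobile robots; Path length; Nearest neighbor rule

## Abstract

Consider a robot that maximizes an unknown Lipschitz function with FTWD, a method that targets the largest optimistic gain per unit distance. FTWD was designed to suppress back-and-forth motion, and this paper determines how much of that motion can remain. Any $N$ consecutive legs of the trajectory are compared with the shortest route through the same targets. On a convex domain, with a fixed maximal step length, FTWD is longer by a factor $O(N^{\kappa}\log^5(2NW))$, where $W$ is the ratio of the largest to the smallest gain and
$$\kappa=1-\frac{\ln 2}{\ln(1+\sqrt2)}\approx0.2136 .$$
The exponent is sharp for polynomially bounded $W$. It is attained on part of a run, with suitable tie-breaking, in every convex body of dimension at least two. It is also attained by complete runs in specially constructed three-dimensional bodies, where only the first target is prescribed. The same exponent governs the greedy prize-per-distance rule for the metric traveling salesman problem with polynomially bounded prize ratios.

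## 1. Introduction

Consider a robot that looks for the maximum of a physical field by measuring it along its path. If the field is Lipschitz, the measurements give an upper bound on it. The *gain* of a position is the amount by which this bound exceeds the best value found so far. The FTW method [1,2] heads for the largest gain, and can therefore shuttle many times between distant peaks. To counter this oscillation, Sântejudean et al. [1] introduced FTWD, which divides the gain by the distance to the robot. Their simulations show paths about 35% shorter, but their analysis of FTWD is limited to convergence on a grid.

The question addressed here is: *how much oscillation survives the division by distance?* Oscillation is measured by the distance traveled, divided by the length of the shortest route through the same targets. For $N$ targets this factor is at most $N$, and FTW can reach that order. With equal gains, FTWD would be the nearest neighbor rule, whose factor is logarithmic.

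The answer lies strictly between these cases. When the gains vary by a polynomial factor, the worst case is $N^\kappa$ up to logarithms. The upper bound covers convex domains, continuous and grid-based target selection, arbitrary tie-breaking, samples taken on the way, and turnarounds before a target is reached. Its constant depends only on the ratio of the domain diameter to the step length. The matching lower bounds concern the continuous version. One holds in every convex body of dimension at least two, after a preparatory phase that uses ties. The other holds for complete runs, with a prescribed first target, in three-dimensional domains depending on $N$.

### Related work

The upper bound on the objective goes back to Piyavskii [3] and Shubert [4]. The number of evaluations needed to certify a maximum is characterized in [5,6], but these results do not account for travel. Dividing a gain by a cost is common in orienteering [7] and Bayesian optimization [8]. Astudillo et al. [9] show that expected improvement per unit cost can be arbitrarily suboptimal, in a model where costs do not depend on the previous position.

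The closest results concern greedy routing. Rosenkrantz, Stearns and Lewis [10] proved that the nearest neighbor rule has approximation ratio $\Theta(\log N)$, and the lower bound persists in the plane [11]. The packing step in Lemma 2 adapts the standard argument for that rule. This argument alone fails for unequal gains, because a long move no longer implies that the starting neighborhood has been exhausted. A sharp exponent for the weighted rule does not appear to have been known. An irrational exponent with a self-similar extremal example also occurs in Reingold and Tarjan's analysis of greedy matching [12]. Lemma 3 uses Weyl's passage from products to sums [13], together with interval estimates in the spirit of Young [14].

Section 2 fixes the setting. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

## 2. Background and preliminaries

### 2.1. The FTWD method

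**Assumption 1 (Smoothness).** The set $X\subset\mathbb R^n$ is compact and convex, and $f:X\to\mathbb R$ is $M$-Lipschitz for the Euclidean norm.

**Assumption 2 (Motion).** At each step, the robot moves straight towards its target by $R>0$, or by the remaining distance if that is smaller. It samples $f$ initially and after each step.

For the current sample set $S$ and robot position $z$, define
$$G(x)=\min_{y\in S}\big[f(y)+M\|x-y\|\big]-\max_{y\in S}f(y),\qquad D(x)=\frac{G(x)}{\|x-z\|}.$$
The gain $G$ is $M$-Lipschitz, is nonpositive on $S$, and never increases when samples are added.

FTWD chooses a target $t\ne z$ maximizing $D$ over $X$, or over a fixed grid in $X$. It pursues $t$ until $G(t)\le0$ and then chooses again. It stops when no candidate has positive gain. A *run* is any sequence of such choices, with ties resolved arbitrarily.

The pursuit of one target is a *leg*. A leg is *completed* if it ends at the target, and *interrupted* otherwise.

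### 2.2. Oscillation factor

A *stretch* consists of $N$ consecutive legs, renumbered $1,\dots,N$. Leg $k$ goes from $x_{k-1}$ to $x_k$. Its target $t_k$ has gain $g_k>0$ when chosen. Write
$$d_k=\|t_k-x_{k-1}\|,\qquad \tau_k=d_k/g_k,\qquad W=\max_k g_k/\min_k g_k .$$
The distance per unit gain $\tau_k$ is the *price* of the leg. Since gains never increase, a later target $t_j$ has gain at least $g_j$ when $t_k$ is chosen. Hence
$$g_j\tau_k\le\|t_j-x_{k-1}\|\qquad\text{for all } j\ge k. \tag{1}$$

**Definition 1.** Let $L$ be the distance traveled during a stretch, and $T$ the length of the shortest path that starts at $x_0$ and visits $t_1,\dots,t_N$ in any order. The *oscillation factor* is $L/T$.

Let $\Delta$ be the diameter of $\{x_0,t_1,\dots,t_N\}$. The robot stays in the convex hull of this set, so $d_k\le\Delta$. Since $\Delta\le T\le N\Delta$, the quantity
$$q=N\Delta/T$$
lies in $[1,N]$. The trivial bound is $L/T\le q$.

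## 3. Oscillation guarantee

This section improves the trivial bound from $q$ to about $q^\kappa$. The idea is that a long leg to a large gain brings the robot close to any similar gains nearby, and these make its next prices low. Before it accepts a high price again, the robot must either exhaust these gains or move away from them through cheaper legs.

The following inequality determines the cost of such an escape. Set
$$\lambda=\sqrt2-1,\qquad p_0=\log_2(1+\sqrt2),\qquad\text{so that }\kappa=1-1/p_0 .$$

**Lemma 1.** *If $a,b\ge0$ and $a+b=1$, then $a^{p_0}+b^{p_0}+(ab)^{p_0}\le1$.*

**Proof.** Put $\sigma=1/p_0$ and $v(u)=(1-u)/(1+u)$. It suffices to show that $\varphi(u)=u^\sigma+v(u)^\sigma\ge1$ on $[0,1]$. Indeed, taking $u=a^{p_0}$ then gives $b^{p_0}\le v(u)$, which is the claim.

The map $v$ is a decreasing involution with fixed point $\lambda$, so only $u\le\lambda$ needs to be considered. Note that $\varphi(0)=\varphi(\lambda)=1$. Since $v'=-(1+v)/(1+u)$, the derivative $\varphi'$ has the sign of
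$$\psi(u)=\ln\big(u^{\sigma-1}(1+u)\big)-\ln\big(v^{\sigma-1}(1+v)\big).$$
Moreover,
$$(1+u)\psi'(u)=2\sigma-(1-\sigma)(1/u+1/v),$$
which is increasing on $(0,\lambda]$. Thus $\psi$ first decreases and then possibly increases. As $\psi(0^+)=+\infty$ and $\psi(\lambda)=0$, it is first positive and then possibly negative. The minimum of $\varphi$ on $[0,\lambda]$ is therefore attained at an endpoint. □

Fix a stretch and define
$$\beta=\max\Big\{1,\frac{\operatorname{diam}X}{R}\Big\},\qquad \Lambda=1+\ln(qW),\qquad \eta=\frac1{8\beta\Lambda},$$
$$p=p_0+2\eta,\qquad s=1/p,\qquad \rho=T/N=\Delta/q .$$
In this section, $\lesssim$ hides constants depending only on $\beta$. Note that $\sum_{m\ge1}m^{-p}<5$.

For $a+b=1$ one has $(ab)^{2\eta}\le4^{-2\eta}\le1-2\eta$, because $\eta\le1/8$. Lemma 1 and homogeneity then give
$$\Big(\frac{ab}{a+b}\Big)^p\le(1-2\eta)\big[(a+b)^p-a^p-b^p\big]\qquad(a,b>0). \tag{2}$$

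For an integer interval $I=[j,i]\subseteq[1,N-1]$, let
$$Z(I)=g_j\tau_{i+1},\qquad e(I)=(1-\eta)Z(I)-\|t_j-x_i\|.$$
A positive $e(I)$ means that gains of size about $g_j$ have been exhausted within distance $e(I)$ of $t_j$. The next lemma accounts for all such events by assigning charges to the legs.

**Lemma 2.** *There are charges $\omega_1,\dots,\omega_{N-1}>0$ such that, with $\omega(I)=\sum_{l\in I}\omega_l$,*
$$\min\{e(I),\Delta\}\le\omega(I)^p\quad\text{for every } I, \tag{3}$$
*and the total charge $\Omega$ satisfies*
$$\Omega\,\Delta^{-s}\lesssim\Lambda^2q^\kappa\,T/\Delta. \tag{4}$$

**Proof.** Fix $0<r\le\Delta$ and a family of disjoint intervals with $e(I)>r$. Group them by the gain of their first leg into at most $\Lambda/\eta$ classes, so that gains in one class are within a factor $\exp(\eta)$.

Let $[j,i]$ and $[j',i']$ belong to the same class, with $i<j'$. By (1),
$$\|t_{j'}-x_i\|\ge g_{j'}\tau_{i+1}\ge(1-\eta)Z([j,i]).$$
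The triangle inequality gives $\|t_{j'}-t_j\|>r$. A path of length $T$ visits at most $1+T/r\le2T/r$ points with this separation. Thus the family has at most $2\Lambda T/(\eta r)$ members.

Among all intervals with $e(I)>r$, repeatedly select the smallest right endpoint and delete the intervals containing it. The intervals supplying these endpoints are disjoint. This produces a set $P_r$ of at most $2\Lambda T/(\eta r)$ indices that meets every interval with $e(I)>r$.

Let $r$ range over the values $\rho,2\rho,4\rho,\dots$ not exceeding $\Delta$, and set
$$\omega_l=\rho^s+\sum_{r:\ l\in P_r}(2r)^s .$$
If $e(I)\le\rho$, then (3) is immediate. Otherwise, the largest available $r<e(I)$ satisfies $2r\ge\min\{e(I),\Delta\}$, and $I$ meets $P_r$. This proves (3).

Since $s\le1/p_0<1$, summing a geometric series gives
$$\Omega\le N\rho^s+\frac{4\Lambda T}{\eta}\sum_r r^{s-1}\lesssim\Lambda^2T\Delta^{s-1}q^{1-s}.$$
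Finally, $q^{1-s}\le q^{\kappa+2\eta}\le2q^\kappa$. □

An interval $I$ is called *light* if all its legs are completed and $\omega(I)^p<\Delta$. Subintervals of light intervals are light.

**Lemma 3 (Cost of escape).** *Every light interval satisfies $Z(I)\le\omega(I)^p/\eta$.*

**Proof.** Suppose not, and take a light counterexample $I=[j,i]$ with the fewest elements. Its legs are completed, so (3) gives
$$(1-\eta)Z(I)\le\omega(I)^p+\sum_{l=j+1}^{i}d_l. \tag{5}$$
If an interval $J$ is cut just before index $l$ into two pieces $J'$ and $J''$, then $d_l=g_l\tau_l$ implies
$$Z(J')Z(J'')=d_l\,Z(J). \tag{6}$$

Cut $I$ before each of $j+1,\dots,i$, in order of decreasing $d_l$. Denote these distances by $d_{(1)}\ge d_{(2)}\ge\cdots$. If the $m$th cut splits $J$ into $J'$ and $J''$, put
$$b_m=\frac1\eta\Big(\frac{\omega(J')\,\omega(J'')}{\omega(J)}\Big)^p .$$
After $m\ge1$ cuts, the pieces $J_0,\dots,J_m$ satisfy the lemma, whereas $I$ violates it. By (6),
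$$\prod_{h\le m}d_{(h)}=\frac{\prod_hZ(J_h)}{Z(I)}\le\eta^{-m}\Big(\frac{\prod_h\omega(J_h)}{\omega(I)}\Big)^p=\prod_{h\le m}b_h .$$
So all partial sums of $\ln(b_m/d_{(m)})$ are nonnegative. Since $d_{(m)}$ is nonincreasing, summation by parts yields
$$\sum_m(b_m-d_{(m)})\ge\sum_m d_{(m)}\ln\frac{b_m}{d_{(m)}}\ge0 .$$
Apply (2) to each $b_m$. The resulting differences telescope, giving
$$\sum_{l=j+1}^id_l\le\sum_mb_m\le\frac{1-2\eta}{\eta}\,\omega(I)^p .$$
This also holds for $i=j$, when the sum is empty. Substitution into (5) gives $Z(I)\le\omega(I)^p/\eta$, a contradiction. □

The lemma will be used in the following form. Let $I=[j,i]$ be light, and let $j\le l_1<\dots<l_{m+1}\le i+1$. Note that $Z([l_h,l_{h+1}-1])=d_{l_h}\tau_{l_{h+1}}/\tau_{l_h}$. Lemma 3 and the arithmetic–geometric mean inequality therefore give
$$\prod_{h=1}^md_{l_h}\le\frac{\tau_{l_1}}{\tau_{l_{m+1}}}\Big(\frac{\omega(I)^p}{\eta\,m^p}\Big)^m. \tag{7}$$

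**Lemma 4 (Turnarounds).** *The number of interrupted legs is $\lesssim\Lambda+\Lambda^2\Omega\Delta^{-s}$.*

**Proof.** An interrupted leg $j$ contains a full step, so
$$\|t_j-x_j\|\le d_j-R\le d_j-\Delta/\beta. \tag{8}$$
Put $\theta=1-1/(2\beta)$. Say that $j$ *recovers* if there is a next interrupted leg $j'$ and $\tau_{j'}>\theta\tau_j$.

For such a leg, let $i\ge j$ be the smallest index with $\tau_{i+1}>\theta\tau_j$, and put $I=[j,i]$. Then $i<j'$ and $Z(I)>\theta d_j$. By (8),
$$e(I)+\sum_{l=j+1}^id_l\ge\frac\Delta\beta-\big(1-(1-\eta)\theta\big)d_j\ge\frac{3\Delta}{8\beta}. \tag{9}$$

Suppose that $\omega(I)^p<\Delta$. Then $[j+1,i]$ is light or empty, and all its prices are below $\tau_{i+1}$. Apply (7) to its $m$ longest legs, with $l_{m+1}=i+1$. The $m$th longest has length at most $\omega(I)^p/(\eta m^p)$. Together with (3), this bounds the left side of (9) by $6\omega(I)^p/\eta$.

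Hence $\omega(I)^p\ge\eta\Delta/(16\beta)$, which is also true if $\omega(I)^p\ge\Delta$. It follows that $\omega(I)\gtrsim\Delta^s/\Lambda$. The intervals belonging to different recovering legs are disjoint, so there are $\lesssim\Lambda\Omega\Delta^{-s}$ such legs.

By (8), the prices of all interrupted legs are within a factor $\beta W$. Each interrupted leg that does not recover, except the last, is followed by one whose price is at most $\theta$ times its own. This can happen at most $2\beta\ln(\beta W)\lesssim\Lambda$ times in a row. □

**Theorem 1 (Oscillation bound for FTWD).** *Under Assumptions 1 and 2, every stretch of $N$ legs of continuous or grid-based FTWD satisfies*
$$\frac LT\le C\,q^\kappa\big(1+\ln(qW)\big)^5\le C\,N^\kappa\big(1+\ln(NW)\big)^5,$$
*where $C$ depends only on $\beta=\max\{1,\operatorname{diam}X/R\}$.*

**Proof.** Scan legs $1,\dots,N-1$, extending a block as long as it stays light. When the next leg would destroy this property, set that leg aside and begin a new block. Set leg $N$ aside as well.

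A leg set aside during the scan is either interrupted, or has charge at least $\Delta^s$ together with the preceding, possibly empty, block. By Lemma 4 and (4), the total number of blocks and legs set aside is
$$K\lesssim\Lambda+\Lambda^2\Omega\Delta^{-s}\lesssim\Lambda^4q^\kappa\,T/\Delta .$$
The legs set aside have total length at most $K\Delta$. The legs with $d_l<\rho$ have total length at most $N\rho=T$.

Consider the remaining legs of one block. Their prices are within a factor $qW\le\exp(\Lambda)$. For $m\ge\Lambda$, applying (7) to the $m+1$ longest shows that the $(m+1)$th longest has length at most $3\Delta/(\eta m^p)$. Their total length is therefore at most
$$\lceil\Lambda\rceil\Delta+15\Delta/\eta\lesssim\Lambda\Delta .$$
Altogether, $L\lesssim T+K\Lambda\Delta\lesssim\Lambda^5q^\kappa T$. □

The bound can also be expressed in terms of the accuracy.

**Corollary 1.** *Under the same assumptions, if all gains in a stretch are at least $\varepsilon$, then*
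$$L/T\lesssim(M\Delta/\varepsilon)^\kappa\big(1+\ln(M\Delta/\varepsilon)\big)^5 .$$
*This also holds for the entire run of the variant that ignores candidates with gain below $\varepsilon$.*

**Proof.** When $t_j$ is chosen, $G$ is nonpositive at $x_0$ and at all earlier targets. So $x_0,t_1,\dots,t_N$ are $\varepsilon/M$-separated, which gives $T\ge N\varepsilon/M$ and $q\le M\Delta/\varepsilon$. Also $g_k\le Md_k$, so $W\le M\Delta/\varepsilon$. Theorem 1 now applies. Its proof uses the selection rule only through (1), which the variant satisfies too. □

## 4. Sharpness of the exponent

A weighted point set is constructed first, and is then realized by FTWD in two ways. In this section $c>0$ denotes an absolute constant, not necessarily the same each time. The *price* of a weighted point, seen from a given position, is its distance divided by its weight.

### 4.1. A self-similar configuration

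**Lemma 5.** *Let $h\ge2$ be an integer and $H=\lambda^{-h}$. There are points $c_0,\dots,c_N\in[0,H]^2$, at mutual distances at least $1/4$, with weights $w_j\in[1/(2H),1]$ and $5H\le N+1\le10H$, such that:*

1. *Seen from $c_{k-1}$, every $c_j$ with $j>k$ has price at least $1+cH^{-3}$ times that of $c_k$.*
2. *The path $c_0,\dots,c_N$ has length at least $H^{1+\kappa}$, whereas some closed tour of the points has length at most $32H$.*

**Proof.** *Teeth.* The pattern of level $0$ is one unit interval, called a tooth, with coefficient $1$. Given a pattern of length $\ell$, the next level consists of that pattern, a gap of length $\lambda\ell$, and a second copy with coefficients multiplied by $\lambda$.

Since $2+\lambda=1/\lambda$, level $h$ occupies $[0,H]$. It has $2^h=H^{1-\kappa}$ teeth $[y_i,y_i+1]$. Their coefficients $u_i$ lie in $[1/H,1]$, the first being $1$ and the last $1/H$. Two properties hold:

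- (a) If $i<j$, then $u_j/u_i$ is at most the length of some gap between teeth $i$ and $j$, with equality for adjacent teeth.
- (b) If $j\le i$, then $u_j/u_i\le y_i+1-y_j$.

Both hold at level $0$, so by induction only teeth in different copies need to be checked. For (a), $u_j/u_i\le\lambda\ell$, with equality for the two teeth bordering the middle gap.

For (b), put $a=u_j$ and $b=\lambda/(u_i\ell)$, both in $(0,1]$. By induction, the distance from $y_j$ to the end of the first copy is at least $a\ell$. Likewise, the distance from the start of the second copy to $y_i+1$ is at least $b\ell$. Therefore
$$y_i+1-y_j\ge(a+\lambda+b)\ell\ge(2+\lambda)ab\,\ell=u_j/u_i .$$

*Stations.* Place five stations on each tooth, at $y_i,y_i+\frac14,\dots,y_i+1$. The first has weight $w=u_i$, and the others have weight $u_i/2$. Assign the number $\pi=1/u_i$ to the last, and $\pi=1/(2u_i)$ to the others. For stations at coordinates $A$ and $B$,
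$$w(A)\pi(B)\ \begin{cases}=A-B,&A\text{ immediately follows }B,\\ \le A-B-\frac14,&\text{any other }A>B,\\ \le\max\{B-A,2\},&A\le B.\end{cases} \tag{10}$$
In the first two cases, the product equals $1/4$ within one tooth, and (a) applies between teeth. The third case is (b) when $A$ is first and $B$ is last on their respective teeth. Otherwise, (b) bounds the product by $(B-A+2)/2$.

*Rows.* Repeat the stations in $m=\lceil H^\kappa\rceil$ rows, at heights $0,3,\dots,3(m-1)$. Number them row by row, always from left to right. There are $5\cdot2^hm\in[5H,10H]$ points, and this order has length at least $mH$. The bottom row and the columns form a tree of length at most $16H$. Doubling the tree proves statement 2.

For statement 1, suppose first that the current station $B$ is not last in its row. By (10), its successor has price $\pi(B)$, and the later stations in the row have prices at least $(1+1/(4H))\pi(B)$. A station $A$ in a higher row has squared distance at least
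$$(A-B)^2+9\ge(w(A)\pi(B))^2+5 .$$
Since $w(A)\pi(B)\le H$, its squared price is at least $(1+5/H^2)\pi(B)^2$.

If $B$ is last in its row, then $\pi(B)=H$. The first station of the next row has squared price $H^2+9$, and the first stations of higher rows have squared price at least $H^2+36$. Any other remaining station has horizontal offset $a\le H-1/4$. By (10), its squared price is at least
$$\frac{H^2(a^2+9)}{\max\{a,2\}^2}\ge H^2+9+\frac4H .$$
Each case gives the required margin. □

### 4.2. Realization by FTWD

**Theorem 2 (Sharpness in every convex body).** *Let $X\subset\mathbb R^n$, $n\ge2$, be compact and convex, and fix $M,R>0$ and a starting point in the interior of $X$. For infinitely many $N$, there is an $M$-Lipschitz function and a run of continuous FTWD, with suitable tie-breaking, that contains a stretch of $N$ legs with*
$$W\le N,\qquad L/T\ge cN^\kappa .$$

**Proof.** Normalize $M=1$. Place a small similar copy of the configuration of Lemma 5 in the interior of $X$. Choose the copy and $\gamma>0$ so that the closed balls of radii $\gamma w_j$ around the $c_j$ are disjoint, lie in the interior of $X$, avoid the starting point, and have a union of diameter below $R$. Define
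$$\phi_j(x)=\max\{0,\gamma w_j-\|x-c_j\|\},\qquad f=-\sum_{j=0}^N\phi_j .$$
This function is $1$-Lipschitz.

*Preparation.* Fix $\delta>0$. Take a smooth simple arc in $X$ from the starting point to the boundary of ball $0$. Choose it to avoid the open balls and to pass within $\delta$ of every point of $X$ outside them. This is possible because $n\ge2$.

Divide the arc into equal pieces of length at most $\min\{\delta,R\}$. If the pieces are short enough, each division point has its predecessor as a nearest earlier point. Indeed, chords of sufficiently short subarcs are at least half as long as the subarcs, and all other chords are bounded away from zero.

As long as all sampled values are zero, $G$ is the distance to the sample set, so $D\le1$. Equality holds at the next division point and, at the end of the arc, at $c_0$. FTWD may therefore follow the division points and then move to $c_0$. Just before this last move,
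$$\sum_j\phi_j\le G\le\sum_j\phi_j+2\delta .$$

*The stretch.* Start the stretch at $x_0=c_0$. It is shown by induction that $t_k\to c_k$ as $\delta\to0$, so that each target is reached in one step for small $\delta$.

The bound supplied by a sample approaching $c_j$ tends to $\|x-c_j\|-\gamma w_j$. This function is negative inside ball $j$, and is at least $\phi_i$ on every other ball $i$. At the start of leg $k$, the positive part of $G$ thus converges uniformly to $\sum_{j\ge k}\phi_j$, and it vanishes on a fixed neighborhood of $c_{k-1}$. Hence the positive part of $D$ converges uniformly to
$$\frac{\sum_{j\ge k}\phi_j(x)}{\|x-c_{k-1}\|}.$$
On each ball, this ratio is uniquely maximized at the center, because $(g-a)/(d-a)<g/d$ for $0<a\le g<d$. By Lemma 5, its unique global maximizer is $c_k$. This completes the induction.

The gains converge to $\gamma w_k$, and $2H<N$. For small $\delta$, both claims follow from Lemma 5. □

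The next construction removes the preparatory phase. After the initial sample, $D$ equals $M$ everywhere, so every run begins with a tie. Only this tie is used.

**Theorem 3 (Sharpness for complete runs).** *Fix $M,R>0$. For infinitely many $N'$, there are a convex body $X\subset\mathbb R^3$ of diameter at most $R$, an $M$-Lipschitz function, a starting point and a first target with the following property. Every continuation of continuous FTWD stops after $N'$ legs in total, and the complete run satisfies*
$$W\le(N')^{11},\qquad L/T\ge c\,(N')^\kappa .$$

**Proof.** By rescaling, assume $M=1$ and $R=3$. Take the configuration of Lemma 5 with $H$ large, and shrink it by the factor $2H$, so that it lies in the unit disk. The inverse stereographic projection $\Phi$ onto the unit sphere satisfies
$$\|\Phi(x)-\Phi(y)\|=\frac{2\|x-y\|}{\sqrt{(1+\|x\|^2)(1+\|y\|^2)}} .$$
Replace each pair $(c_j,w_j)$ by $\big(\Phi(c_j),\,w_j/\sqrt{1+\|c_j\|^2}\big)$, keeping the notation. All prices seen from a given point are multiplied by a common factor, so statement 1 of Lemma 5 is preserved. The projection multiplies distances by factors in $[1,2]$. The new points are therefore $1/(8H)$-separated, and their weights lie in $[1/(3H),1]$.

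Set $\delta=H^{-10}$ and $r=1/(24H)$, and let $\mathbb B$ be the closed unit ball. For $1\le j\le N$, define the cap
$$K_j=\operatorname{conv}\big(\mathbb B\cup\{(1+\delta w_j)c_j\}\big)\setminus\mathbb B .$$
It lies within $O(H^{-5})$ of $c_j$, so the caps have disjoint closures. The set $X=\mathbb B\cup\bigcup_jK_j$ is compact, connected and locally convex, hence convex. Define
$$f(x)=\min\Big\{0,\ \|x\|-1,\ \min_{1\le j\le N}\|x-c_j\|-r\Big\}.$$

Start at the origin with first target $c_0$. The first two values are $-1$ and $0$, after which $G(x)=\|x\|-1$. This gain is positive exactly on the caps, and its maximum on $K_j$ is $\delta w_j$.

Any sample in $K_j$ has value $-r+O(H^{-5})$. The bound it supplies is negative on $K_j$ and exceeds $r>\delta$ on every other cap. Such a sample eliminates its own cap and leaves the gains on the others unchanged.

From any position within $O(H^{-5})$ of $c_{k-1}$, the maximum of $D$ on a remaining cap $K_j$ is
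$$\frac{\delta w_j}{\|c_j-c_{k-1}\|}\big(1+O(H^{-4})\big).$$
The margin $cH^{-3}$ in Lemma 5 forces the order $K_1,\dots,K_N$. The run then stops, after $N'=N+1$ legs.

The first gain is $1$. The target in $K_j$ scores at least as well as the tip of that cap, so its gain is at least $\delta w_j/2$. Thus $W\le6H^{11}\le(N')^{11}$. Finally, Lemma 5 gives $L\ge H^\kappa/2-o(1)$ and $T\le33+o(1)$. □

**Remark 1.** The cap construction also gives the comparison with FTW. Place the points alternately in two tiny, well-separated clusters on the sphere, give them strictly decreasing weights in $[1/2,1]$, and take $r$ and then $\delta$ small. After the same two initial samples, FTW visits the caps in order of weight. This stretch has $W\le2$ and an oscillation factor of order $N$. If the weights instead decrease sufficiently fast, FTWD follows the same order. Some dependence on $W$ in Theorem 1 is therefore necessary.

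The results extend to routing with fixed prizes, where changing the power of the distance does not change the exponent.

**Corollary 2.** *Fix $\alpha>0$. In any metric space, let a traveler visit $N$ cities with positive prizes within a factor $W$, always choosing an unvisited city that maximizes prize$/$distance$^\alpha$. The resulting path is at most*
$$C N^\kappa\big(1+\ln N+\alpha^{-1}\ln W\big)^5$$
*times as long as the shortest path through the cities from the same start, where $C$ is absolute. For infinitely many $N$, there are planar instances without ties, with $W\le N^\alpha$, on which the ratio is at least $cN^\kappa$.*

**Proof.** Taking gains equal to prize$^{1/\alpha}$ gives (1). No leg is interrupted, so the proof of Theorem 1 applies with $\beta=1$ and uses no geometry beyond the triangle inequality. For the lower bound, use Lemma 5 with prizes $w_j^\alpha$. □

## 5. Conclusions

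For polynomially bounded gain ratios, dividing the gain by the distance reduces the worst-case oscillation factor from order $N$ to $N^{\kappa}$, $\kappa\approx0.2136$, up to logarithms. This is a polynomial improvement over FTW, but it falls short of the logarithmic factor of the nearest neighbor rule.

The benchmark evaluates the order in which targets are visited, and does not assess whether those targets were needed to locate the maximum. Open questions include the exact logarithmic factor, sharpness in dimension one and on regular grids, and whether the exponent of $1/\varepsilon$ in Corollary 1 is optimal.
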